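\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CDF}{\mathrm{CDF}}
\newcommand{\Mix}{\textnormal{Mix-}SW}
\newcommand{\SMix}{\textnormal{SMix-}W}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{\bf Separating Gaussian Mixing Measures -- Short Proofs of Metricity for Two Sliced Optimal Transport Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{NM} show that two sliced distances between Gaussian mixing measures, mixed sliced Wasserstein and sliced mixture Wasserstein, are metrics. Their proofs use the metricity of planar sliced Wasserstein distance, the injectivity of the Fourier transform and, for the second distance, the identifiability of finite Gaussian mixtures. We prove both theorems in full without invoking any of these results. The first follows from one Gaussian average. The second follows because a single random projection keeps all atoms apart. This argument also extends the second theorem from finitely many to countably many atoms. An example shows that it cannot be extended to all mixing measures in dimension two or more.
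\end{abstract}

\section{Introduction}

We give short, self-contained proofs of the two theorems of \citet{NM}. These authors summarize the posterior of a Bayesian nonparametric mixture model by minimizing an expected distance between mixing measures, and they construct two such distances for Gaussian kernels. Their Theorem~1 states that mixed sliced Wasserstein (Mix-SW) is a metric on mixing measures with a finite $p$-th moment. Their Theorem~2 states that sliced mixture Wasserstein (SMix-W) is a metric on mixing measures with finitely many atoms. In both cases the main task is to show that measures at distance zero are equal.

Existing proofs undo the projection in stages. \citet{NM} first recover two-dimensional projections, using the fact that sliced Wasserstein (SW) distance is a metric \citep{Bonnotte}. They then apply injectivity of the Fourier transform. For SMix-W this recovers only the mixture, and a third stage obtains the mixing measure from the identifiability theorem of \citet{YS}. Later proofs for related distances between Gaussian mixtures are also staged, and use the metricity of SW twice; see \citet[Theorem~3.1]{PBa} and \citet[Proposition~8]{Busemann}. The shortest earlier route to Theorem~1 that we know is to pass to matrix logarithms, as in \citet{SPD}, and apply the general metricity theorem of \citet{PBb}. The proof of that theorem combines a Lipschitz estimate for the transport cost, as a function of the direction, with the uniqueness theorem for characteristic functions.

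Our proofs have one stage each. For SMix-W, almost every projection is one-to-one on the atoms of the two measures, so all weights can be read from a single slice. Neither mixture densities nor integral transforms appear. For Mix-SW, we average a cosine over a Gaussian direction. This shows that the two measures, in logarithmic coordinates, agree after an arbitrarily small Gaussian perturbation. No estimate on the transport cost is needed. Finiteness and the remaining axioms are obtained for both distances at once, by writing them as $L^p$ distances.

The ingredients have precedents. Reading weights from one injective linear projection appears in \citet[Proposition~2.3]{FMR} and \citet[proof of Theorem~2]{TFD}. Choosing a direction that separates Gaussian components is a classical step in identifiability proofs \citep{YS}. It is used for convergence of mixtures in \citet[Lemma~3.5]{PBa}, and for estimation rates in \citet{Minimax}. We observe that this step, with one more random angle, is already the whole proof for SMix-W. The Gaussian average is the textbook device behind the uniqueness of characteristic functions \citep[Section~XV.3]{Feller}. The $L^p$ representation is standard, and appears for positive definite matrices, with $p=2$, in \citet{SPD}.

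Section~\ref{sec:setup} fixes notation and treats the properties common to both distances. Section~\ref{sec:main} states the two theorems, and Section~\ref{sec:conc} discusses the limits of the simplification. The appendices contain all proofs.

\section{Comparing mixing measures by projection}
\label{sec:setup}

\subsection{Problem Setup}

Fix $d\geq1$ and $1\leq p<\infty$. Let $S_d(\R)$ and $S_d^{++}(\R)$ denote the symmetric and the symmetric positive definite $d\times d$ matrices. A Gaussian mixing measure is a Borel probability measure on $\Theta=\R^d\times S_d^{++}(\R)$. We call it discrete if it is concentrated on a finite or countable set.

Let $\HH=\R^d\times S_d(\R)$ be the Euclidean space with inner product $\langle(a,B),(a',B')\rangle=\langle a,a'\rangle+\mathrm{Trace}(BB')$. The map
\[
\Phi(\mu,\Sigma)=(\mu,\log\Sigma)
\]
is a homeomorphism from $\Theta$ onto $\HH$. We write $\PP_p(\Theta)$ for the set of mixing measures $G$ with $\int\|\Phi\|^p\,\mathrm{d}G<\infty$.

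The hypothesis of Theorem~1 of \citet{NM} is that $\int\|\Phi(\theta)-\Phi(\theta_0)\|^p\,\mathrm{d}G(\theta)<\infty$ for any $\theta_0\in\Theta$. By the triangle inequality, this says exactly that $G\in\PP_p(\Theta)$. The finitely supported measures of their Theorem~2 all belong to $\PP_p(\Theta)$.

\subsection{Sliced Distances as $L^p$ Distances}

For a probability measure $\alpha$ on $\R$ and $t\in(0,1)$, let $\CDF^{-1}_\alpha(t)=\inf\{s:\alpha((-\infty,s])\geq t\}$. This function has law $\alpha$ under Lebesgue measure on $(0,1)$. We use one fact from optimal transport \citep[Remark~2.30]{PC}: if $\alpha$ and $\beta$ have finite $p$-th moments, their Wasserstein distance satisfies
\begin{equation}
\label{eq:quantile}
W_p^p(\alpha,\beta)=\int_0^1|\CDF^{-1}_\alpha(t)-\CDF^{-1}_\beta(t)|^p\,\mathrm{d}t .
\end{equation}

Let $\xi$ be a random parameter with law $\sigma$. Let $P_\xi:\Theta\to\R$ be projections that are jointly measurable in $(\xi,\theta)$ and satisfy
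\begin{equation}
\label{eq:growth}
|P_\xi(\theta)|\leq\|\Phi(\theta)\| .
\end{equation}
With $\sharp$ denoting push-forward, the associated sliced distance is
\begin{equation}
\label{eq:sliced}
\mathcal{D}(G_1,G_2)=\left(\E_{\xi\sim\sigma}\left[W_p^p(P_\xi\sharp G_1,P_\xi\sharp G_2)\right]\right)^{1/p}.
\end{equation}

\begin{proposition}
\label{prop:pseudo}
On $\PP_p(\Theta)$, $\mathcal{D}$ is finite, non-negative and symmetric, and satisfies the triangle inequality. Moreover, $\mathcal{D}(G_1,G_2)=0$ if and only if $P_\xi\sharp G_1=P_\xi\sharp G_2$ for $\sigma$-almost every $\xi$.
\end{proposition}

We prove this in Appendix~\ref{app:pseudo}. It leaves one question for each distance, namely whether almost all projections determine the measure.

\section{Metricity of Sliced Distances for Gaussian Mixing Measures}
\label{sec:main}

Both definitions in this section are due to \citet{NM}. In each, $w=(w_1,w_2)$ and $v$ are independent and uniform on the unit circle $\Sph^1$ and the unit sphere $\Sph^{d-1}$, respectively.

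\subsection{Mixed Sliced Wasserstein}

\begin{definition}
Let $A$ be uniform on $\{A\in S_d(\R):\|A\|_F=1\}$ and independent of $(w,v)$, and put $V_w=(w_1v,w_2A)$. Then $\Mix_p$ is the distance \eqref{eq:sliced} with $\xi=(w,v,A)$ and projection
\[
P_{V_w}(\mu,\Sigma)=w_1\langle v,\mu\rangle+w_2\,\mathrm{Trace}(A\log\Sigma)=\langle V_w,\Phi(\mu,\Sigma)\rangle .
\]
\end{definition}

Since $\|V_w\|=1$, condition \eqref{eq:growth} holds.

\begin{theorem}
\label{thm:mix}
$\Mix_p$ is a metric on $\PP_p(\Theta)$.
\end{theorem}

Appendix~\ref{app:mix} contains the proof. It uses only that the law of $(w,v,A)$ has full support on the product of the three spheres. It therefore applies when $A$ follows normalized surface measure. It also applies to the sampler of \citet{SPD}, which \citet{NM} adopt: $A=Q\,\mathrm{diag}(\lambda)Q^\top$, with $Q$ Haar orthogonal and $\lambda$ independent and uniform on $\Sph^{d-1}$. This law has full support by the spectral theorem.

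\subsection{Sliced Mixture Wasserstein}

\begin{definition}
$\SMix_p$ is the distance \eqref{eq:sliced} with $\xi=(v,w)$ and projection
\[
P_{v,w}(\mu,\Sigma)=w_1\langle v,\mu\rangle+w_2\log\sqrt{v^\top\Sigma v}.
\]
\end{definition}

The number $v^\top\Sigma v$ lies between the extreme eigenvalues of $\Sigma$, so $|\log(v^\top\Sigma v)|\leq\|\log\Sigma\|_F$. Condition \eqref{eq:growth} then follows from the Cauchy--Schwarz inequality.

\begin{theorem}
\label{thm:smix}
$\SMix_p$ is a metric on the discrete measures in $\PP_p(\Theta)$. In particular, it is a metric on the finitely supported mixing measures.
\end{theorem}

Appendix~\ref{app:smix} contains the proof. The second assertion is Theorem~2 of \citet{NM}. The first also covers untruncated draws from a Dirichlet process, whenever they have a finite $p$-th moment. Some restriction on the measures is necessary, as we show by an example in Appendix~\ref{app:example}.

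\begin{proposition}
\label{prop:example}
For every $d\geq2$ there are distinct, compactly supported mixing measures $G_1,G_2$ with $\SMix_p(G_1,G_2)=0$.
\end{proposition}

In computations, the expectation in \eqref{eq:sliced} is replaced by an average over $L$ independent projections. Because our proof needs only one projection, it applies to this estimate as well (Appendix~\ref{app:mc}).

\begin{corollary}
\label{cor:mc}
Fix discrete $G_1,\ldots,G_M\in\PP_p(\Theta)$ and any $L\geq1$. If the same $L$ random projections are used for all pairs, the Monte Carlo estimate of $\SMix_p$ is almost surely a metric on the set $\{G_1,\ldots,G_M\}$.
\end{corollary}

\section{Conclusion}
\label{sec:conc}

For SMix-W, we have replaced three uniqueness theorems by the observation that two given atoms almost never share a projection. The same observation handles infinitely many atoms and finitely many projections.

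The gain for Mix-SW is more modest. We remove the planar stage of \citet{NM} and the Lipschitz estimate of \citet{PBb}, but the computation that remains is classical and is Fourier-analytic in origin. A step of this strength cannot be avoided. Applied to measures $\alpha\otimes\delta_I$, Theorem~\ref{thm:mix} yields the theorem of \citet{CW} that a law on $\R^d$, here with a finite $p$-th moment, is determined by its linear projections. The Fourier-free proofs of that theorem by \citet{Walther} and \citet{LZ} are longer than Appendix~\ref{app:mix}.

Both theorems concern mixing measures. To regard the distances as functions of mixture densities one still needs identifiability, since otherwise they would not be well defined.

\appendix
\section{Appendices}

\subsection{Proof of Proposition~\ref{prop:pseudo}}
\label{app:pseudo}

Put $q_G(\xi,t)=\CDF^{-1}_{P_\xi\sharp G}(t)$. This function is jointly measurable, because $q_G(\xi,t)\leq s$ exactly when $t\leq G(\{P_\xi\leq s\})$. Take $L^p$ norms with respect to the product of $\sigma$ and Lebesgue measure on $(0,1)$. By \eqref{eq:growth} and \eqref{eq:quantile},
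\begin{gather*}
\|q_G\|_p^p=\E_\xi\int|P_\xi|^p\,\mathrm{d}G\leq\int\|\Phi\|^p\,\mathrm{d}G<\infty,\\
\mathcal{D}(G_1,G_2)=\|q_{G_1}-q_{G_2}\|_p .
\end{gather*}
Finiteness, non-negativity, symmetry and the triangle inequality follow. The last norm is zero exactly when, for almost every $\xi$, the two quantile functions agree for almost every $t$, that is, when $P_\xi\sharp G_1=P_\xi\sharp G_2$ for almost every $\xi$. \qed

\subsection{Proof of Theorem~\ref{thm:mix}}
\label{app:mix}

By Proposition~\ref{prop:pseudo}, only one axiom remains.

\paragraph{Identity of indiscernibles.}
Suppose $\Mix_p(G_1,G_2)=0$, and let $X_j$ have law $\Phi\sharp G_j$. Then $\langle V_w,X_1\rangle$ and $\langle V_w,X_2\rangle$ have the same law for almost every $(w,v,A)$, hence for a dense set of triples. For such a triple and any $t\in\R$, the vector $z=tV_w$ satisfies
\begin{equation}
\label{eq:cos}
\E\cos\langle z,x-X_1\rangle=\E\cos\langle z,x-X_2\rangle\qquad\text{for all }x\in\HH .
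\end{equation}
Every vector of $\HH$ can be written as $(tw_1v,tw_2A)$, so the vectors $z$ just obtained are dense in $\HH$. By dominated convergence, \eqref{eq:cos} holds for all $z\in\HH$.

Let $Z$ be a standard Gaussian vector in $\HH$, independent of $X_1$ and $X_2$, and let $\varepsilon>0$. Since $\langle Z,y\rangle\sim\mathcal{N}(0,\|y\|^2)$, we have $\E\cos\langle Z,y\rangle=e^{-\|y\|^2/2}$. Averaging \eqref{eq:cos} over $z=Z/\varepsilon$ and using Fubini's theorem gives
\[
\E\,e^{-\|x-X_1\|^2/(2\varepsilon^2)}=\E\,e^{-\|x-X_2\|^2/(2\varepsilon^2)}\qquad\text{for all }x\in\HH .
\]
Up to a common constant, the two sides are the densities of $X_1+\varepsilon Z$ and $X_2+\varepsilon Z$ at $x$. Hence $\E f(X_1+\varepsilon Z)=\E f(X_2+\varepsilon Z)$ for every bounded continuous $f$. Letting $\varepsilon\to0$ shows that $X_1$ and $X_2$ have the same law. Applying $\Phi^{-1}$ gives $G_1=G_2$. \qed

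\subsection{Proof of Theorem~\ref{thm:smix}}
\label{app:smix}

Again, Proposition~\ref{prop:pseudo} supplies all axioms but one.

\paragraph{Separation of two points.}
Fix distinct $\theta=(\mu,\Sigma)$ and $\theta'=(\mu',\Sigma')$. We show that $P_{v,w}(\theta)\neq P_{v,w}(\theta')$ almost surely. The difference of these numbers is $\langle w,\Delta(v)\rangle$, where
\[
\Delta(v)=\left(\langle v,\mu-\mu'\rangle,\ \frac12\log\frac{v^\top\Sigma v}{v^\top\Sigma'v}\right)\in\R^2 .
\]
If $\Delta(v)\neq0$, only two points $w$ of the circle are orthogonal to it. So it suffices to show that $\Delta(v)\neq0$ almost surely.

Let $B=\Sigma-\Sigma'$ if $\Sigma\neq\Sigma'$, and $B=(\mu-\mu')(\mu-\mu')^\top$ otherwise. Then $B$ is symmetric and nonzero, and $\Delta(v)=0$ implies $v^\top Bv=0$. Take an orthonormal eigenbasis of $B$, with eigenvalues $\lambda_1\neq0,\lambda_2,\ldots,\lambda_d$. In this basis, realize $v$ as $N/\|N\|$ with independent standard normal coordinates $N_i$. Given $N_2,\ldots,N_d$, at most two values of $N_1$ solve $\sum_i\lambda_iN_i^2=0$. Thus $v^\top Bv\neq0$ almost surely.

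\paragraph{Identity of indiscernibles.}
Let $G_1,G_2$ be discrete with $\SMix_p(G_1,G_2)=0$, and let $S$ be the union of their sets of atoms. Since $S$ has only countably many pairs, $P_{v,w}$ is almost surely one-to-one on $S$. Also $P_{v,w}\sharp G_1=P_{v,w}\sharp G_2$ almost surely. Choose one projection $P$ with both properties. For every $\theta\in S$,
\begin{equation}
\label{eq:weights}
G_1(\{\theta\})=(P\sharp G_1)(\{P(\theta)\})=(P\sharp G_2)(\{P(\theta)\})=G_2(\{\theta\}).
\end{equation}
Hence $G_1=G_2$. \qed

\subsection{Proof of Proposition~\ref{prop:example}}
\label{app:example}

Let $u$ be uniform on $\Sph^{d-1}$, and set
\[
\Sigma_1=I+uu^\top,\qquad \Sigma_2=(1+u_1^2)I .
\]
Let $G_j$ be the law of $(0,\Sigma_j)$. Both laws have compact support in $\Theta$. They are distinct, because for $d\geq2$ the matrix $\Sigma_1$ is never a multiple of $I$. For every unit vector $v$, rotation invariance shows that $v^\top\Sigma_1v=1+\langle v,u\rangle^2$ has the same law as $v^\top\Sigma_2v=1+u_1^2$. Therefore $P_{v,w}\sharp G_1=P_{v,w}\sharp G_2$ for every $(v,w)$. \qed

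\subsection{Proof of Corollary~\ref{cor:mc}}
\label{app:mc}

The estimate is \eqref{eq:sliced} with $\sigma$ the empirical law of the $L$ sampled parameters, so Proposition~\ref{prop:pseudo} applies to it. By Appendix~\ref{app:smix}, the first sampled projection $P$ is almost surely one-to-one on the union of the sets of atoms of $G_1,\ldots,G_M$. On this event, if the estimate vanishes for $G_i$ and $G_j$, then $P\sharp G_i=P\sharp G_j$, and \eqref{eq:weights} gives $G_i=G_j$. \qed

\end{document}
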